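\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Stochastic Weak Passivity Theorems\\ for Systems with Nonvanishing Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic weak passivity theorems of Fang and Gao rest on the following criterion. Suppose that an It\^o equation with locally Lipschitz coefficients has a radially unbounded Lyapunov function whose drift is at most a negative constant outside a ball, and that the noise has full rank on a slightly larger ball. Then there is a unique invariant probability measure, and the transition measure and the time averages converge to it from every initial state. We give a short self-contained proof, with convergence of the transition measure in total variation, and deduce the three passivity theorems. Beyond the basic theory of It\^o equations, the proof uses only Girsanov's theorem for a bounded drift and Birkhoff's ergodic theorem. It needs no regularity theory for partial differential equations, no embedded Markov chain and no renewal theory. A linear and a nonlinear system serve as illustrations.
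\end{abstract}

\section{Introduction}
A controlled system whose noise stays active at the desired state cannot come to rest there. A reasonable goal is then to make its law converge and its trajectories ergodic. Fang and Gao \cite{FG} called this behavior stochastic asymptotic weak stability. They obtained it by negative proportional feedback, asking for the passivity inequality of Florchinger \cite{Fl} only outside a ball. Their main results, Theorems 7--9 of \cite{FG}, all follow from one Lyapunov criterion, Theorem 5 of \cite{FG}. To prove it they bound a mean return time, following Zakai \cite{Za}, and then invoke Chapter 4 of Khasminskii's book \cite{Kh}. Most of the work lies in that chapter, which uses the theory of elliptic equations and a Markov chain built from the cycles of the trajectory.

Another established route is the theory of Harris recurrence \cite{MT}, for which irreducibility and aperiodicity must first be checked. Lazi\'c and Sandri\'c \cite{LS} check them for diffusions that are elliptic only on a ball. One may instead use a local Dobrushin condition, which says that the transition measures from different points overlap. The ways of verifying it in several dimensions that Veretennikov surveys in \cite{Ve} rely on Gaussian density bounds or on Harnack inequalities. There are also short proofs of abstract convergence theorems, but their hypotheses are not given here. Hairer and Mattingly \cite{HM} assume a geometric drift inequality and a minorization. Kulik and Scheutzow \cite{KS} assume equivalence of transition measures to get convergence from every point; under mere nonsingularity they get it from almost every point. Forr\'e \cite{Fo} assumes that the transition measures become asymptotically equivalent to a given invariant measure.

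In this paper we prove the criterion directly from the equation. Two steps account for the saving. First, we push two solutions toward each other at constant speed. By convexity the push does not drive them out of the ball where the noise has full rank, so one application of It\^o's formula shows that they meet with probability at least $1/2$. This gives the overlap. Second, we split the difference between the invariant measure and the law of the state into its positive and negative parts. The positive part lies below the invariant measure, so much of it stays in a compact set at \emph{all} times. The negative part therefore needs to visit that set at only \emph{one} time, and the Lyapunov function supplies such a time. This replaces the study of simultaneous returns.

Both steps have predecessors. Forcing two solutions together and removing the force by Girsanov's theorem is the coupling by change of measure of Arnaudon, Thalmaier and Wang \cite{ATW}; see also the generalized couplings of \cite{BKS}. For multiplicative noise Wang \cite{Wa} uses an unbounded force to make the meeting certain, which we do not need. The closest precedent for the second step is Forr\'e's argument \cite{Fo}, which combines monotonicity of the distance, the positive and negative parts, and domination by the invariant measure. There both parts are dominated, and a separate hypothesis handles general initial states. Here only the automatic domination of one part is used. The barrier function in Lemma \ref{lem:return} is of a kind familiar from parabolic maximum principles. The construction of the invariant measure is the classical Krylov--Bogolyubov--Foguel argument \cite[Chapter 12]{MT}, and the use of Birkhoff's theorem is also standard. We claim no novelty for the conclusions, including convergence in total variation. The contribution is the proof.

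Section 2 fixes notation and lists the textbook facts we use. Section 3 explains why two familiar shortcuts fail and states the hypotheses. Section 4 contains the complete proof and the passivity theorems. Section 5 gives two examples, and Section 6 concludes.

\section{Preliminaries of stochastic weak passivity}
Consider the It\^o equation
\begin{equation}\label{sde}
\dd x=f(x)\,\dd t+h(x)\,\dd\omega ,
\end{equation}
where $f:\R^n\to\R^n$ and $h:\R^n\to\R^{n\times r}$ are locally Lipschitz and $\omega$ is a standard Wiener process in $\R^r$. Its generator is $\LL g=f\cdot\nabla g+\frac12\operatorname{tr}(hh^\top\nabla^2g)$. When the solutions are global we write
\[
P_t(x,\bA)=\PP_x(x(t)\in\bA),\qquad P_tg(x)=\E_x\,g(x(t)),\qquad \mu P_t=\int P_t(x,\cdot)\,\mu(\dd x).
\]
The integral of $g$ against $\mu$ is $\mu(g)$. A measure $\pi$ is invariant if $\pi P_t=\pi$ for all $t\ge0$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix.

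\begin{definition}[Weak Stability in Total Variation]\label{def:stable}
Equation \eqref{sde} is \emph{globally weakly stable in total variation} if its solutions are global, it has a unique invariant probability measure $\pi$, and for every $x\in\R^n$
\begin{gather}
\lim_{t\to\infty}\ \sup_{\bA\text{ Borel}}|P_t(x,\bA)-\pi(\bA)|=0,\label{tv}\\
\lim_{T\to\infty}\frac1T\int_0^T\one_{\bA}(x(t))\,\dd t=\pi(\bA)\quad \PP_x\text{-a.s., for each Borel set }\bA.\label{erg}
\end{gather}
\end{definition}

This implies global stochastic asymptotic weak stability in the sense of \cite{FG}, where $P_t(x,\bA)\to\pi(\bA)$ is required only when $\pi(\partial\bA)=0$.

\begin{definition}[Stochastic Weak Passivity \cite{FG}]
The input-output system
\begin{equation}\label{sys}
\dd x=f(x,u)\,\dd t+h(x,u)\,\dd\omega,\qquad y=\ell(x,u)
\end{equation}
is \emph{stochastically weakly passive} with radius $R\ge0$ and desired state $x^\dag$ if there is a $C^2$ storage function $V\ge0$, minimized only at $x^\dag$, such that $\LL V\le u^\top y$ whenever $|x-x^\dag|\ge R$. It is \emph{strictly state} stochastically weakly passive if $\LL V\le u^\top y-\delta|x-x^\dag|^2$ on the same region, for some $\delta>0$.
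\end{definition}

A \emph{negative proportional controller} is a feedback $u(x)$ satisfying $u(x)=-K\ell(x,u(x))$ with $K$ positive definite. The closed loop is understood to be of the form \eqref{sde}, that is, to have locally Lipschitz coefficients. This convention is tacit in \cite{FG}, where the Lyapunov criterion is applied to the closed loop. It holds whenever $f$, $h$ and $u(\cdot)$ are locally Lipschitz.

Besides It\^o's formula and basic measure theory, we use three textbook facts; see \cite{KaSh,Ka}.
\begin{itemize}
\item[(F1)] An It\^o equation with locally Lipschitz coefficients on an open set has a pathwise unique solution until it leaves all compact subsets of that set. If the solutions of \eqref{sde} are global, they are unique in law and form a Markov family. If the coefficients are globally Lipschitz, $P_t$ is Feller, meaning that it preserves bounded continuous functions.
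\item[(F2)] (Girsanov) Let $\theta$ be bounded and progressively measurable, and put $\mathcal E=\exp(-\int_0^1\theta\cdot\dd\omega-\frac12\int_0^1|\theta|^2\dd t)$. Then $\E\,\mathcal E=1$, and $\omega(t)+\int_0^t\theta\,\dd s$, $0\le t\le1$, is a Wiener process under $\mathcal E\,\dd\PP$.
\item[(F3)] (Birkhoff) The time averages of a bounded, jointly measurable, stationary real process converge almost surely.
\end{itemize}

\section{Loss of the usual shortcuts and problem setting}
\subsection{Loss of the usual shortcuts}
The following example is not needed for the proof, but it shows what a proof has to cover. Take the scalar system
\begin{equation}\label{ex}
\dd x=(u-\tanh x)\,\dd t+(2-|x|)_+\,\dd\omega,\qquad y=\tanh x,
\end{equation}
with $V=\log\cosh x$. Then
\begin{equation}\label{exL}
\LL V=uy+\frac{\frac12(2-|x|)_+^2-\sinh^2x}{\cosh^2x},
\end{equation}
so the system is stochastically weakly passive with radius $1$. Close the loop with $u=-y/2$.

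Far from the origin the motion is deterministic. Hence the transition measures at a fixed time are not all equivalent, and the classical theorem of Doob does not apply on $\R$. Moreover, $\LL V(0)+\LL V(z)\to\frac12$ as $|z|\to\infty$. Hence $V(x)+V(z)$ is not a Lyapunov function for two copies of the system, and it does not bring them back to a compact set at the same time.

\subsection{Problem setting}
We shall work with \eqref{sde} under the following hypotheses alone, where $x^\dag\in\R^n$ and $R,k,\epsilon>0$.
\begin{itemize}
\item[(H1)] $V\in C^2(\R^n)$ is nonnegative, and $V(x)\to\infty$ as $|x|\to\infty$.
\item[(H2)] $\LL V(x)\le-k$ for $|x-x^\dag|\ge R$.
\item[(H3)] $h(x)h(x)^\top$ is invertible for $|x-x^\dag|<R+\epsilon$.
\end{itemize}
These are the hypotheses of \cite[Theorem 5]{FG}. The problem is to deduce the stability of Definition \ref{def:stable}.

\section{A direct approach to stochastic weak passivity theory}
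In Sections 4.1 and 4.2 we assume (H1)--(H3) and translate so that $x^\dag=0$. Fix radii $R<\rho<\rho_1<R+\epsilon$, and put
\[
\bB=\{|x|\le\rho\},\qquad \bD=\{|x|\le\rho_1\}.
\]

\subsection{Basic estimates}
The first lemma brings the state into $\bB$. The second shows that transition measures starting in $\bB$ overlap.

\begin{lem}[Return to the Ball]\label{lem:return}
The solutions of \eqref{sde} are global and $P_t$ is Feller. Moreover:
\begin{itemize}
\item[\rm(1)] there is $\gamma\in(0,1]$ such that $\liminf_{T\to\infty}\frac1T\int_0^TP_s(x,\bB)\,\dd s\ge\gamma$ for all $x$;
\item[\rm(2)] for each compact set $\bK$ there are $T,\beta>0$ such that $P_T(x,\bB)\ge\beta$ for all $x\in\bK$.
\end{itemize}
\end{lem}

\begin{proof}
Let $w=1-|x|^2/\rho^2$ and $\psi=(w_+)^3$. Then $\psi$ is $C^2$ and $0\le\psi\le\one_{\bB}$. There are constants $b\ge k$ and $c\ge0$ with
\begin{equation}\label{two}
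\LL V\le-k+b\psi,\qquad \LL\psi\ge-c\psi\qquad\text{on }\R^n.
\end{equation}
The first inequality follows from (H2), because $\psi$ has a positive minimum on $\{|x|\le R\}$. For the second, note that
\[
\LL\psi=3w_+\big(w\LL w+|h^\top\nabla w|^2\big).
\]
By (H3) the bracket is positive on the sphere $|x|=\rho$, hence on a neighborhood of it. On the rest of $\bB$, the function $\psi$ is bounded away from zero and $\LL\psi$ is bounded. Outside $\bB$ both vanish.

Let $\sigma_N$ be the first time that $|x(t)|\ge N$. It\^o's formula gives
\begin{equation}\label{dynkin}
0\le\E_xV(x(T\wedge\sigma_N))\le V(x)+\E_x\int_0^{T\wedge\sigma_N}\big(b\psi(x(s))-k\big)\,\dd s .
\end{equation}
Thus $\PP_x(\sigma_N\le T)\le(V(x)+bT)/\inf_{|z|\ge N}V(z)$, which tends to $0$ locally uniformly in $x$ as $N\to\infty$. So there is no explosion. For bounded continuous $g$, it also follows that $P_Tg$ is the locally uniform limit of the corresponding functions for globally Lipschitz coefficients agreeing with $f,h$ on $\{|x|\le N\}$. Hence $P_T$ is Feller.

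Letting $N\to\infty$ in \eqref{dynkin} yields
\begin{equation}\label{occ}
\frac1T\int_0^TP_s\psi(x)\,\dd s\ge\frac kb-\frac{V(x)}{bT},
\end{equation}
which proves (1) with $\gamma=k/b$. Finally, $\frac{\dd}{\dd s}P_s\psi=P_s\LL\psi\ge-cP_s\psi$, so $P_T\psi\ge e^{-cT}P_s\psi$ for $0\le s\le T$. Choose $T>0$ with $V\le kT/2$ on $\bK$. Averaging over $s$ and using \eqref{occ} gives (2) with $\beta=e^{-cT}\gamma/2$.
\end{proof}

\begin{lem}[Overlap]\label{lem:overlap}
There is $\alpha>0$ such that
\[
P_1(x,\bA)+P_1(z,\bA^c)\ge\alpha\qquad\text{for all }x,z\in\bB\text{ and all Borel sets }\bA .
\]
\end{lem}

\begin{proof}
For $x=z$ the left side is $1$, so let $x\ne z$. On the open set $\bG=\{(X,Z):|X|,|Z|<\rho_1,\ X\neq Z\}$ put $e=(X-Z)/|X-Z|$. Starting from $(x,z)$, solve
\[
\dd X=(f(X)-\lambda e)\,\dd t+h(X)\,\dd\omega,\qquad
\dd Z=(f(Z)+\lambda e)\,\dd t+h(Z)\,\dd\omega
\]
up to the exit time $\tau$ from $\bG$. The constant $\lambda>0$ is chosen below. The coefficients are locally Lipschitz and bounded on $\bG$, so the pair has a limit in $\partial\bG$ at time $\tau$ if $\tau<\infty$. After $\tau$ let both components follow \eqref{sde} with the same $\omega$. If they have met, they then stay together.

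The function $\varphi(X)=(|X|^2-\rho^2)_+^3/(\rho_1^2-\rho^2)^3$ is convex and $C^2$. It vanishes on $\bB$ and equals $1$ on $\partial\bD$. Put
\[
F(X,Z)=\varphi(X)+\varphi(Z)+\frac{|X-Z|}{4\rho},
\]
so that $F(x,z)\le\frac12$. By It\^o's formula, the drift of $F(X,Z)$ before $\tau$ is at most
\begin{multline*}
\left[\LL\varphi(X)+\LL\varphi(Z)+\frac{|f(X)-f(Z)|}{4\rho}+\frac{|h(X)-h(Z)|^2}{8\rho\,|X-Z|}\right]\\
-\lambda\,e\cdot\big(\nabla\varphi(X)-\nabla\varphi(Z)\big)-\frac{\lambda}{2\rho}.
\end{multline*}
The square bracket does not involve $\lambda$, and it is bounded on $\bG$ because $h$ is Lipschitz on $\bD$. Convexity gives $e\cdot(\nabla\varphi(X)-\nabla\varphi(Z))\ge0$. We can therefore fix $\lambda$, independently of $x$ and $z$, so that the drift is at most $-1$. Stopping on compact subsets of $\bG$ and using bounded convergence, we get
\[
\E\big[F(X(1\wedge\tau),Z(1\wedge\tau))+1\wedge\tau\big]\le\tfrac12 .
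\]
If $X(1)\ne Z(1)$, then either $\tau>1$, or $\tau\le1$ and one component lies on $\partial\bD$ at time $\tau$. In both cases the nonnegative variable under the expectation is at least $1$. Hence $\PP(X(1)=Z(1))\ge\frac12$, and so
\begin{equation}\label{meet}
\PP(X(1)\in\bA)+\PP(Z(1)\in\bA^c)\ge\tfrac12 .
\end{equation}

It remains to remove the push. We have $\dd X=f(X)\,\dd t+h(X)(\dd\omega+\theta\,\dd t)$, where
\[
\theta=-\lambda\,h(X)^\top\big(h(X)h(X)^\top\big)^{-1}e\ \text{ before }\tau,\qquad \theta=0\ \text{ afterwards}.
\]
By (H3) and compactness of $\bD$, we have $|\theta|\le m$ for a constant $m$ independent of $x$ and $z$. With $\mathcal E$ as in (F2), uniqueness in law gives $\E[\mathcal E\,\one_{\bA}(X(1))]=P_1(x,\bA)$. Also $\E\,\mathcal E^{-1}\le\exp(m^2)$, by (F2) applied to $-\theta$. The Cauchy--Schwarz inequality now yields
\[
\PP(X(1)\in\bA)^2\le\exp(m^2)\,P_1(x,\bA).
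\]
In the same way, $\PP(Z(1)\in\bA^c)^2\le\exp(m^2)\,P_1(z,\bA^c)$. Adding these and using \eqref{meet} proves the lemma with $\alpha=\exp(-m^2)/8$.
\end{proof}

\subsection{Invariant measure and convergence}

\begin{thm}[Lyapunov Criterion]\label{thm:main}
If $f$ and $h$ are locally Lipschitz and {\rm(H1)--(H3)} hold, then \eqref{sde} is globally weakly stable in total variation.
\end{thm}

\begin{proof}
\emph{Existence.} The probability measures $\eta_T=\frac1T\int_0^TP_s(0,\cdot)\,\dd s$ converge vaguely, along some sequence $T\to\infty$, to a measure $\eta$ of mass at most $1$. Since $\bB$ is compact, Lemma \ref{lem:return}(1) gives $\eta(\bB)\ge\gamma$. Let $g\ge0$ be continuous with compact support. Then $P_tg$ is continuous and nonnegative, and $|\eta_T(P_tg)-\eta_T(g)|\le2t\sup g/T$. Along the sequence, therefore,
\[
\eta(P_tg)\le\liminf\eta_T(P_tg)=\eta(g).
\]
So $\eta P_t\le\eta$. The two measures have the same mass, so they are equal. Normalizing $\eta$ gives an invariant probability measure $\pi$.

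\emph{Convergence.} Fix $x$, and let $d(t)$ be the supremum in \eqref{tv}. For a given $t$, take the Jordan decomposition
\[
\pi-P_t(x,\cdot)=\mu-\nu .
\]
Both $\mu$ and $\nu$ have mass $d(t)$, and $\mu\le\pi$. For every $s\ge0$ and every Borel set $\bA$,
\begin{equation}\label{loss}
\pi(\bA)-P_{t+s}(x,\bA)=d(t)-\big[\nu P_s(\bA)+\mu P_s(\bA^c)\big].
\end{equation}
The supremum of the left side over $\bA$ is $d(t+s)$, so $d$ is nonincreasing. Suppose that its limit is $2a>0$. Choose a compact set $\bK\supset\bB$ with $\pi(\bK^c)\le a$, and take $T,\beta$ from Lemma \ref{lem:return}(2). These choices do not depend on $t$.

The mass of $\nu$ is at least $2a$. By Lemma \ref{lem:return}(1) and Fatou's lemma, there is \emph{some} $s$ with $\nu P_s(\bK)\ge\gamma a$. For \emph{every} $s$ we have $\mu P_s\le\pi P_s=\pi$, and hence $\mu P_s(\bK)\ge2a-a\ge\gamma a$. At the time $s$ just found, it follows that both $\nu P_{s+T}(\bB)$ and $\mu P_{s+T}(\bB)$ are at least $\beta\gamma a$. By Lemma \ref{lem:overlap}, for every $\bA$,
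\[
\nu P_{s+T+1}(\bA)+\mu P_{s+T+1}(\bA^c)\ge\beta\gamma a\Big(\inf_{\bB}P_1(\cdot,\bA)+\inf_{\bB}P_1(\cdot,\bA^c)\Big)\ge\alpha\beta\gamma a .
\]
Now \eqref{loss} gives $2a\le d(t+s+T+1)\le d(t)-\alpha\beta\gamma a$. This is impossible for large $t$, because $d(t)\to2a$. So \eqref{tv} holds.

\emph{Uniqueness.} If $\pi'$ is an invariant probability measure, then $\pi'(\bA)=\int P_t(x,\bA)\,\pi'(\dd x)\to\pi(\bA)$.

\emph{Ergodicity.} Put $g=\one_{\bA}-\pi(\bA)$ and $M_T=\frac1T\int_0^Tg(x(t))\,\dd t$. With initial law $\pi$ the process is stationary, so $M_T$ converges almost surely by (F3). The limit is $0$, because the Markov property and \eqref{tv} give
\[
\E_\pi M_T^2\le\frac2T\int_0^T\pi(|P_sg|)\,\dd s\longrightarrow0 .
\]
Thus $q(x)=\PP_x(M_T\to0)$ satisfies $\pi(q)=1$. The event $\{M_T\to0\}$ is invariant under time shifts, so $q=P_tq$ for all $t$. By \eqref{tv}, $q(x)=\lim_{t\to\infty}P_tq(x)=\pi(q)=1$ for every $x$. This is \eqref{erg}.
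\end{proof}

The usual averaging of the Lyapunov inequality also shows where $\pi$ is concentrated.

\begin{cor}\label{cor:mass}
Under the hypotheses of Theorem \ref{thm:main}, the number $C=\sup\LL V$ is finite and nonnegative, and the ball $\bB_R=\{|x-x^\dag|\le R\}$ satisfies $\pi(\bB_R)\ge k/(k+C)$.
\end{cor}

\begin{proof}
By continuity and (H2), $C$ is finite and $\LL V\le-k+(k+C)\one_{\bB_R}$. As in \eqref{dynkin}, this gives $kT\le V(x)+(k+C)\int_0^TP_s(x,\bB_R)\,\dd s$. Dividing by $T$ and using \eqref{tv}, we obtain $k\le(k+C)\pi(\bB_R)$. This implies $C\ge0$ and the stated bound.
\end{proof}

\begin{rem}
This contains the estimate of \cite[Theorem 6]{FG}. That estimate concerns Borel sets $\bA$ for which $V_{\bA}=\inf_{\bA^c}V$ exceeds $V_0=\max_{\bB_R}V$. Such a set contains $\bB_R$, so
\[
\pi(\bA)\ge\frac{k}{k+C}\ge\frac{k(V_{\bA}-V_0)}{2CV_{\bA}+k(V_{\bA}-V_0)} .
\]
\end{rem}

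\subsection{The passivity theorems}
Cases (a) and (b) below are Theorems 7 and 8 of \cite{FG}, with convergence in total variation.

\begin{thm}[Stochastic Weak Passivity Theorem]\label{thm:pass}
Let \eqref{sys} be stochastically weakly passive with a radially unbounded storage function $V$, radius $R\ge0$ and desired state $x^\dag$. Let $u(x)$ be a negative proportional controller with locally Lipschitz closed loop. Assume that, for some $\epsilon>0$, the matrix $h(x,u(x))$ has rank $n$ when $|x-x^\dag|<R+\epsilon$. Assume also one of the following:
\begin{itemize}
\item[\rm(a)] $|\ell(x,u(x))|\ge y_0$ for some $y_0>0$ and all $|x-x^\dag|>R$;
\item[\rm(b)] the system is strictly state stochastically weakly passive with these $V$, $R$, $x^\dag$ and a constant $\delta>0$.
\end{itemize}
Then the closed loop is globally weakly stable in total variation.
\end{thm}

\begin{proof}
Choose $\kappa>0$ with $y^\top Ky\ge\kappa|y|^2$ for all $y$, and put $R'=R+\epsilon/2>0$. For $|x-x^\dag|\ge R'$, the closed loop satisfies $\LL V\le-\kappa y_0^2$ in case (a) and $\LL V\le-\delta R'^2$ in case (b). Apply Theorem \ref{thm:main} with $R'$ and $\epsilon/2$ in place of $R$ and $\epsilon$.
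\end{proof}

Theorem 9 of \cite{FG} allows conserved quantities. A \emph{decomposition transformation} is a $C^2$ homeomorphism $\Phi(x)=(\bar x_1,\bar x_2)$ of $\R^n$ onto $\R^{n_1}\times\R^{n_2}$ with the following property. Along \eqref{sys}, the component $\bar x_2$ is constant, and $\bar x_1$ obeys a system of the form \eqref{sys} on $\R^{n_1}$ that does not involve $\bar x_2$.

\begin{thm}[Refined Version]
Let $\Phi$ be a decomposition transformation of \eqref{sys}. Suppose that the $\bar x_1$-subsystem and a controller $u(\bar x_1)$ satisfy the hypotheses of Theorem \ref{thm:pass} in dimension $n_1$. Then for each $\zeta\in\R^{n_2}$ the closed loop has an invariant probability measure $\pi$ carried by $\mathcal M_\zeta=\Phi^{-1}(\R^{n_1}\times\{\zeta\})$, and \eqref{tv} and \eqref{erg} hold for every $x\in\mathcal M_\zeta$.
\end{thm}

\begin{proof}
The map $J(\xi)=\Phi^{-1}(\xi,\zeta)$ is a homeomorphism of $\R^{n_1}$ onto $\mathcal M_\zeta$. A solution starting in $\mathcal M_\zeta$ equals $J(\bar x_1(t))$. So it is global, and it lies in $\bA$ exactly when $\bar x_1(t)\in J^{-1}(\bA)$. Let $\pi_1$ be the invariant probability measure of the subsystem given by Theorem \ref{thm:pass}, and put $\pi(\bA)=\pi_1(J^{-1}(\bA))$. Invariance, \eqref{tv} and \eqref{erg} are then the corresponding statements for the subsystem, applied to the sets $J^{-1}(\bA)$.
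\end{proof}

\section{Applications}
\subsection{Linear systems}
As in \cite{FG}, consider $\dd x=(Ax+Bu)\,\dd t+\sigma\,\dd\omega$ with output $y=B^\top Qx$. Here $Q$ is symmetric positive definite, and $QA+A^\top Q\le-4\delta I$ for some $\delta>0$. For $V=\frac12x^\top Qx$ we have
\[
\LL V\le u^\top y-2\delta|x|^2+\tfrac12\operatorname{tr}(Q\sigma\sigma^\top).
\]
So case (b) of Theorem \ref{thm:pass} holds with $R^2=\operatorname{tr}(Q\sigma\sigma^\top)/(2\delta)$. If $\sigma$ has rank $n$, every negative proportional controller makes the system globally weakly stable in total variation.

\subsection{A nonlinear system}
Return to \eqref{ex} with $u=-\kappa y$ and $\kappa>0$. The noise is nonzero on $(-2,2)$, and $|y|\ge\tanh1$ for $|x|\ge1$. So case (a) of Theorem \ref{thm:pass} applies. By \eqref{exL}, hypothesis (H2) holds with $R=1$ and $k=\kappa\tanh^21$, and $\sup\LL V=2$. Corollary \ref{cor:mass} gives
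\[
\pi([-1,1])\ge\frac{\kappa\tanh^21}{2+\kappa\tanh^21},
\]
which tends to $1$ as the gain grows.

\section{Conclusions and future research}
For locally Lipschitz closed loops, the stochastic weak passivity theorems follow from It\^o's formula applied to three functions. The storage function $V$ brings the state to a ball, the barrier $\psi$ keeps some probability there, and the function $F$ shows that two pushed solutions meet. Domination by the invariant measure turns these facts into convergence from every initial state.

The argument gives no rate, because the compact set $\bK$ is chosen using the unknown measure $\pi$. It also uses the full rank of the noise on a convex set, since the push may point in any direction. It would be useful to find an equally short argument for mechanical systems in which the noise acts only on the momenta.

\end{document}
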